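# MODEL COLLAPSE IS A COALESCENT: EXACT MIXING LAWS FOR COVARIANCE AND AN EXPONENTIAL CLIFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard defence against model collapse is to put $m$ real samples into every training batch of size $n$. For a Gaussian mean, this leaves an error of order $1/m$ per parameter. We determine what happens when a full $d\times d$ covariance is learned.

Our starting point is an exact duality. For every learner that matches second moments, every data distribution and every mixing schedule, the expected determinant of the model's normalised second-moment matrix is the probability that $d$ lineages in a Wright–Fisher genealogy never meet. Variance contraction and vocabulary extinction are two cases of this identity.

For all these learners, mixing leaves an exponential cliff. With an average of $m$ real samples per generation, the forward and reverse Gaussian KL divergences of the second moments have a sum whose limit superior is at least $\frac n2\big(e^{d(d-1)/(2mn)}-1\big)$.

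For Gaussian maximum likelihood with known mean, we bound both divergences above and below by the genealogy, at every generation of every schedule. We then solve the steady state as $d\to\infty$, for any $1\le m\le n$ and any $d/n$ bounded away from one. When real data is scarce, the exponent of the cliff is attained, and constant mixing is asymptotically optimal among all schedules with the same budget.

## 1 INTRODUCTION

A generative model trained on the output of its predecessors loses diversity: rare tokens disappear and variances shrink (Shumailov et al., 2024; Alemohammad et al., 2024; Suresh et al., 2024). Real data stops this process. The practical question is how much real data it takes.

For one parameter the answer is known. *Model Collapse in Closed Form* (Anonymous, 2027) shows that a real fraction $\alpha=m/n$ holds the variance of an estimated Gaussian mean at $\sigma^2/(n\alpha(2-\alpha))$. It also shows that, without mixing, an estimated variance makes the forward KL grow faster than the reverse KL. It leaves open the mixing law for unknown variance, and it treats the loss of vocabulary by a separate argument.

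Other work covers parts of this problem. He et al. (2026) compute the limiting Frobenius error of a recursively estimated covariance, a criterion that is insensitive to very small eigenvalues. Jangjoo et al. (2025) derive stationary laws for exponential families in a diffusion approximation with the number of parameters fixed. Turgeman & Tirer (2026) study Gaussian estimation from an accumulating pool, and Garg et al. (2025) study high-dimensional regression. None of these gives the KL divergence of a generator that must relearn many correlations in each generation.

We compute it by tracing ancestry. For the Gaussian learner with $1\ll d\ll n$, the result is
$$
\text{forward KL}+\text{reverse KL}\;=\;\frac n2\left[\exp\left(\frac{(1+o(1))\,d^2}{n^2\alpha(2-\alpha)}\right)-1\right].
$$
The first-order term is the one-parameter law applied to $d^2/2$ parameters. Once $\alpha$ falls below $(d/n)^2$, the exponential takes over. The cause is that $m$ real samples can refresh only $m$ directions. Refreshing all of them takes $d/m$ generations, and during that time the weakest direction loses a fraction of order $d/n$ of its variance per generation.

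**Contributions.**

1. **A duality** (Theorem 1). Expected minors of the second-moment matrix are non-coalescence probabilities, for every moment-matching learner.
2. **Finite-sample laws for both KL directions** (Theorem 2). For the Gaussian learner these probabilities bound both divergences from both sides, with no accumulation of error over generations.
3. **A universal cliff** (Theorem 3). No moment-matching learner avoids the exponential, under any schedule.
4. **The steady state** (Theorems 4 and 5). We give a closed form when $\alpha$ or $d/n$ is small, and the limiting divergences and spectrum otherwise. Constant mixing is asymptotically optimal as $\alpha\to0$ (Corollary 2).

## 2 PROBLEM FORMULATION

**Definition 1** (Mixed Recursive Training). Let $P_0$ be the true distribution. A *schedule* is a deterministic sequence of integers $0\le m_t\le n$. At generation $t\ge1$, draw $m_t$ samples from $P_0$ and $s_t=n-m_t$ samples from $P_{t-1}$, independently given the past. Fit $P_t$ to this batch $X_1,\dots,X_n$.

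**Definition 2** (Moment-Matching Learner). Fix features $\varphi(x)\in\mathbb R^d$ and let $M_t=\int\varphi\varphi^\top dP_t$. Assume that $M_0$ is finite and invertible. After a linear change of features, $M_0=I$. The learner is *moment-matching* if $M_t=\frac1n\sum_i\varphi(X_i)\varphi(X_i)^\top$ at every generation.

With $\varphi(x)=(1,x)$, this includes Gaussian maximum likelihood, full-covariance Gaussian mixtures after any EM update, and Ising models fitted by (extended) maximum likelihood. With token indicators as features, it includes retraining on empirical token frequencies. By *the Gaussian learner* we mean the known-mean case: $P_0=\mathcal N(0,I)$, $\varphi(x)=x$ and $P_t=\mathcal N(0,M_t)$.

We measure collapse by
$$
\mathrm{Fwd}_t=\tfrac12\mathbb E\big[\operatorname{tr}M_t^{-1}-d+\log\det M_t\big],\qquad
\mathrm{Rev}_t=\tfrac12\mathbb E\big[\operatorname{tr}M_t-d-\log\det M_t\big],
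$$
and their sum $J_t$. Both integrands are nonnegative, and are $+\infty$ when $M_t$ is singular. For Gaussian data and Gaussian models, these quantities are exactly $\mathbb E D_{\rm KL}(P_0\|P_t)$ and $\mathbb E D_{\rm KL}(P_t\|P_0)$. This holds with known mean ($\varphi=x$) and with estimated mean ($\varphi=(1,x)$).

By induction $\mathbb EM_t=I$. Together with Jensen's inequality, this gives
$$
J_t=\tfrac12\big(\mathbb E\operatorname{tr}M_t^{-1}-d\big),\qquad
\mathrm{Rev}_t=-\tfrac12\mathbb E\log\det M_t\le\tfrac d2\log\big(1+\tfrac{2J_t}d\big).\tag{1}
$$
In particular $\mathrm{Fwd}_t\sim J_t$ whenever $J_t/d\to\infty$.

**Definition 3** (Genealogy). Start $k$ lineages and run through the batches $t,t-1,\dots,1$. In each batch, every active lineage independently picks one of the $n$ slots uniformly at random. A lineage that picks a real slot stops. Let $D_k(t)$ be the probability that no two lineages ever pick the same slot.

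This is the ancestral process of a Wright–Fisher population with immigration (Ewens, 1972; Kingman, 1982). Write $(a)_j=a(a-1)\cdots(a-j+1)$. Conditioning on the first step gives
$$
D_k(t)=\frac1{n^k}\sum_{j=0}^k\binom kj(m_t)_j\,(s_t)_{k-j}\,D_{k-j}(t-1),\qquad D_k(0)=1.\tag{2}
$$

## 3 COVARIANCE COLLAPSE THEORY

### 3.1 Any Moment-Matching Learner: An Exact Duality

**Theorem 1** (Determinant–Coalescent Duality). *For every $P_0$, every moment-matching learner, every schedule and every $t$, each $k\times k$ principal minor of $M_t$ has expectation $D_k(t)$. In particular,*
$$
\mathbb E\det M_t=D_d(t),\qquad \mathbb E\det(I+zM_t)=\sum_{k=0}^d\binom dkD_k(t)\,z^k .
$$

*Proof sketch.* By Cauchy–Binet, a minor is a sum over sets of distinct samples. Sorting these sets by their number of real members gives (2). Full proof in Appendix A.1. □

For a scalar Gaussian with estimated mean and no mixing, $\det M_t$ is the fitted variance. The theorem then gives the familiar contraction $D_2(t)=(1-1/n)^t$. For token frequencies it gives $\mathbb E\prod_{i\le k}\hat p_i(t)=D_k(t)\prod_{i\le k}p_i$. So the volume kept by a Gaussian and the joint mass kept by $k$ tokens obey the same law in expectation, although a Gaussian never copies a sample.

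**Remark 1** (Attribution). The token case is the classical Wright–Fisher moment duality. The formula for one i.i.d. batch goes back to Wilks (see van der Vaart, 1965). Its multilinear form, and the use of real-rootedness below, come from the theory of mixed characteristic polynomials and finite free convolution (Marcus et al., 2015; 2022). The identification of covariance collapse with the genealogy, and the KL laws derived from it, are new to our knowledge.

**Corollary 1** (Collapse with High Probability). *Suppose that $m_t\le m$ for all $t$, where $m\ge1$. For every moment-matching learner and every $t\ge d/m$, with probability at least $1-e^{-d}$,*
$$
\lambda_{\min}(M_t)\le(\det M_t)^{1/d}\le\exp\Big(1-\frac{(d-1)^3}{6dmn}\Big).
$$

*Proof.* After $j$ steps without a collision, at least $d-jm$ lineages are active. A set of $K\ge1$ lineages avoids a collision in one step with probability at most $e^{-(K-1)^2/(2n)}$. Hence
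$$-\log D_d(t)\ge\sum_{j\ge0}\frac{(d-1-jm)_+^2}{2n}\ge\frac{(d-1)^3}{6mn}.$$
Apply Markov's inequality to $\det M_t$. □

### 3.2 The Gaussian Learner: The Genealogy Determines Both Divergences

An expected determinant can be dominated by rare events, so Theorem 1 bounds collapse from one side only. For the Gaussian learner we prove a matching bound from the other side. It costs two extra lineages and a polynomial factor, however many generations have passed.

**Theorem 2** (Two-Sided KL Laws). *For the Gaussian learner with $d\le n-2$, every schedule and every $t$:*

1. ***Reverse KL:***
$$
\tfrac12\log\frac1{D_d(t)}\;\le\;\mathrm{Rev}_t\;\le\;\tfrac12\log\frac1{D_{d+2}(t)}+2\log(d+2)+1.\tag{3}
$$
2. ***Forward plus reverse KL:*** *for every integer $L$ with $5\le L\le\min(d,n-d-1)$, and with $\kappa=5(2d+1)^4$,*
$$
\left(\frac{D_{d-L+2}(t)}{\kappa\,D_d(t)}\right)^{1/L}\le\;1+\frac{2J_t}d\;\le\left(\frac{\kappa\,D_{d-1}(t)}{D_{d+L+1}(t)}\right)^{1/L}.\tag{4}
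$$

*Proof sketch.* A power mean of negative order is superadditive. Applied to the minors, it therefore satisfies an inequality version of (2), which we compare with the genealogy of $k+2$ lineages. An average over a sphere then bounds the inverse trace by the $L$-th root of a ratio of determinants. Full proof in Appendix A.2. □

**Remark 2** (Attribution and interpretation). Comparing the logarithm of a Gaussian determinant with the logarithm of its mean is a known technique (e.g. Barvinok, 1999). The point here is that the comparison survives arbitrarily many generations. For $1\ll L\ll d$, (4) says that the average precision of the model is close to $D_{d-1}(t)/D_d(t)$, whenever that ratio varies slowly with $d$. The reverse KL measures the cost of keeping all $d$ lineages apart, and the inverse trace measures the cost of adding the last one.

## 4 MIXING LAWS IN HIGH DIMENSION

### 4.1 No Schedule Avoids the Exponential Cliff

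**Theorem 3** (Universal Cliff). *Let $2\le d\le n$ and $\lambda=\log\big(n^d/(n)_d\big)\ge d(d-1)/(2n)$. For every $P_0$, every moment-matching learner and every schedule, if $J_{t-1}<\infty$ then*
$$
2\,(\mathrm{Rev}_t-\mathrm{Rev}_{t-1})\;\ge\;\lambda-m_t\log\Big(1+\frac{2J_{t-1}}n\Big).\tag{5}
$$
*Consequently, if $\bar m=\liminf_T\frac1T\sum_{t\le T}m_t$ is the real-data budget, then*
$$
\limsup_{t\to\infty}J_t\;\ge\;\frac n2\big(e^{\lambda/\bar m}-1\big),\tag{6}
$$
*where the right side is infinite if $\bar m=0$.*

*Proof sketch.* Apply Maclaurin's inequality twice to the one-generation form of Theorem 1, take logarithms, and sum over generations. Full proof in Appendix A.3. □

Inequality (5) explains why the two KL directions separate. Sampling removes $\lambda$ units of log-determinant in every generation. A real sample restores only the logarithm of how surprising it is to the model. If real samples are few, balance requires each of them to be exponentially surprising, and that surprise is what the forward KL measures.

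For example, take two samples per dimension and $1\%$ real data. The one-parameter law would predict $2J/n\approx12.6$. For large $d$, (6) gives $\limsup_t 2J_t/n>4\times10^6$.

### 4.2 The Steady State in Closed Form

For the rest of this section we take the Gaussian learner with a constant schedule $m_t=m\ge1$, and set $\alpha=m/n$. We write $J_\infty$ and $\mathrm{Rev}_\infty$ for limit points as $t\to\infty$; every statement holds for all limit points. Define
$$
h(u)=u+(1-u)\log(1-u)=\frac{u^2}2+\frac{u^3}6+\cdots,\qquad x(u)=\frac{2h(u)}{\alpha(2-\alpha)} .
$$

**Theorem 4** (Closed-Form Mixing Law). *Let $d\to\infty$, with $n$ and $1\le m\le n$ varying arbitrarily subject to $\limsup d/n<1$ and $\min(\alpha,d/n)\to0$. Then*
$$
\log\Big(1+\frac{2J_\infty}n\Big)\sim x(d/n),\qquad
\mathrm{Rev}_\infty\sim\frac n2\int_0^{d/n}\log\Big(1+\frac{e^{x(u)}-1}u\Big)\,du .\tag{7}
$$

*Proof sketch.* The numbers $n^kD_k(\infty)/k!$ are the coefficients of a real-rooted polynomial. Log-concavity and stationarity determine their consecutive ratios, and Theorem 2 converts these into divergences. The range $d\ll m$ needs a finer determinant bound. Full proof in Appendices A.4 and A.5. □

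The theorem allows a single real sample per generation. When both $\alpha$ and $d/n$ tend to zero, it gives three regimes.

| Regime | Forward KL | Reverse KL |
|---|---|---|
| $d\ll m$ | $\sim\dfrac{d^2}{8m}$ | $\sim\dfrac{d^2}{8m}$ |
| $m\ll d\ll\sqrt{mn}$ | $\sim\dfrac{d^2}{4m}$ | $\sim\dfrac d2\log\dfrac dm$ |
| $d\gtrsim\sqrt{mn}$ | $\dfrac n2\Big(e^{(1+o(1))d^2/(2mn)}-1\Big)$ | $\sim\dfrac d2\log\dfrac nd+\dfrac{d^3}{12mn}$ |

Between the first two rows, where $d/(2m)\to b\in(0,\infty)$, the forward/reverse ratio tends to $b^2/\big((1+b)\log(1+b)-b\big)-1$. This takes every value in $(1,\infty)$. The direction asymmetry of a Gaussian steady state therefore measures the number of dimensions per real sample.

**Corollary 2** (Constant Mixing Is Optimal among All Schedules). *In the setting of Theorem 4, let $\alpha\to0$. Up to a factor $1+o(1)$, the Gaussian learner with constant mixing minimises $\limsup_t\log(1+2J_t/n)$ over all moment-matching learners and all schedules with $\bar m\le m$.*

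*Proof.* We have $\lambda=-\sum_{i<d}\log(1-i/n)\ge n\,h((d-1)/n)$. Hence $\lambda/m\ge(1-o(1))\,x(d/n)$. Compare (6) with (7). □

### 4.3 The Proportional Regime and the Limiting Spectrum

Up to subsequences, the remaining case is that both $\alpha$ and $d/n$ have positive limits. One function, depending only on $\alpha$, describes every aspect ratio.

**Theorem 5** (Proportional Steady State). *For $\alpha\in(0,1]$, there is a unique continuous nondecreasing function $v$ on $[0,\infty)$ such that $v(y)\le y$, the function $w(y)=v(y)-\frac{\alpha y}{1+y}$ takes values in $[0,1-\alpha]$, and*
$$
w(y)=v\big(y\,(1-\alpha-w(y))\big).\tag{8}
$$
*It is a bijection onto $[0,1)$. Let $Y$ be its inverse. If $n\to\infty$, $m/n\to\alpha$ and $d/n\to\gamma\in(0,1)$, then*
$$
\frac{J_\infty}n\to\frac{Y(\gamma)-\gamma}2,\qquad\frac{\mathrm{Rev}_\infty}n\to\frac12\int_0^\gamma\log\frac{Y(u)}u\,du .
$$
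*Moreover, if $t$ is sufficiently large in terms of $n$, the empirical spectral distribution of $M_t$ converges weakly in probability to the law $\nu$ determined by*
$$
\int\frac{z\xi}{1+z\xi}\,d\nu(\xi)=u\quad\text{at}\quad z=\frac{Y(\gamma u)}{\gamma(1-u)},\qquad0<u<1.\tag{9}
$$

*Proof sketch.* The function $v$ is the limit of a normalised logarithmic derivative of the same real-rooted polynomial. Stationarity gives (8), and a contraction argument gives uniqueness. Full proof in Appendix A.6. □

At $\alpha=1$ we get $Y(u)=u/(1-u)$, which recovers the Marchenko–Pastur law.

**Remark 3** (Related random-matrix results). The Gaussian recursion is a matrix perpetuity. Its continuous-time limit has an inverse-Wishart stationary law (Rider & Valkó, 2016; Gautié et al., 2021). That limit sends $n\to\infty$ first, so it misses the cliff. Belinschi et al. (2025) develop existence and subordination for free perpetuities, of which $\nu$ is naturally an instance. The relation between coefficient ratios and limiting spectra behind (9) is that of the finite $S$-transform (Arizmendi et al., 2024). Our proofs do not use these results. A limiting spectrum alone would not determine the expected inverse trace, and would not cover $\alpha\to0$.

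## 5 CONCLUSION

Covariance collapse and vocabulary extinction are governed by one genealogy. For the Gaussian learner, that genealogy determines both KL divergences and identifies two thresholds. Below about $d$ real samples per generation, the two divergences separate. Below about $d^2/n$, the forward divergence grows exponentially. Neither rescheduling the real data nor using a richer moment-matching model removes this blow-up of the inverse second moments.

Three limitations remain.

- The upper bounds assume Gaussian data and a known mean. The duality and the lower bounds assume neither.
- For non-Gaussian models, $J_t$ measures the distortion of second moments rather than the KL divergence between the distributions themselves.
- Regularised learners and neural generators need not match moments exactly, and we make no claim about them.

## REFERENCES

S. Alemohammad et al. Self-consuming generative models go MAD. *ICLR*, 2024.

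Anonymous. Model collapse in closed form: Exact Gaussian laws and their GPT-2 signatures. Under review at *ICLR*, 2027.

O. Arizmendi, K. Fujie, D. Perales, and Y. Ueda. $S$-transform in finite free probability. arXiv preprint, 2024.

A. Barvinok. Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor. *Random Structures & Algorithms*, 14, 1999.

S. Belinschi, B. Kołodziejek, and K. Szpojankowski. Free perpetuities I: Existence, subordination and tail asymptotics. arXiv preprint, 2025.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.

W. J. Ewens. The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.*, 3, 1972.

A. Garg, S. Bhattacharya, and P. Sur. Preventing model collapse under overparametrization: Optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341, 2025.

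T. Gautié, J.-P. Bouchaud, and P. Le Doussal. Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential. *J. Phys. A*, 54, 2021.

H. He, S. Xu, and G. Cheng. Recursive learning without collapse: A weighting-based stabilization framework. *J. R. Stat. Soc. B*, 2026. arXiv:2502.18049.

F. Jangjoo, M. Marsili, and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. arXiv:2506.20623, 2025.

J. F. C. Kingman. The coalescent. *Stochastic Process. Appl.*, 13, 1982.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 182, 2015.

A. Marcus, D. Spielman, and N. Srivastava. Finite free convolutions of polynomials. *Probab. Theory Related Fields*, 182, 2022.

B. Rider and B. Valkó. Matrix Dufresne identities. *Int. Math. Res. Not.*, 2016.

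I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.

R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.

H. R. van der Vaart. A note on Wilks' internal scatter. *Ann. Math. Statist.*, 36, 1965.

## APPENDIX

## A FULL PROOFS

Within one generation we write $m,s$ for $m_t,s_t$. For a matrix $M$, let $e_j(M)$ be the sum of its $j\times j$ principal minors. This equals the $j$-th elementary symmetric function of its eigenvalues. Maclaurin's inequality states that $e_j(r_1,\dots,r_N)\le\binom Nj(\frac1N\sum r_i)^j$ for $r_i\ge0$.

For $k\le n$, let $H_k$ be the number of real slots among $k$ slots drawn without replacement. Then $\Pr(H_k=j)=\binom kj(m)_j(s)_{k-j}/(n)_k$, and (2) reads
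$$
D_k(t)=\frac{(n)_k}{n^k}\,\mathbb E\,D_{k-H_k}(t-1).\tag{10}
$$
The variable $H_k$ is the size of the intersection of a $k$-set and an $m$-set, either of which may be taken as the random one. Maclaurin's inequality, applied to a vector with entries $r$ and $1$, therefore gives
$$
\mathbb E\,r^{H_k}\le\min\Big\{\big(1+\tfrac mn(r-1)\big)^k,\ \big(1+\tfrac kn(r-1)\big)^m\Big\}\qquad(r>0).\tag{11}
$$

### A.1 Proof of Theorem 1

Restrict $\varphi$ to the $k$ coordinates in question.

The coefficient of $z_1\cdots z_k$ in $\det(\sum_{i\le k}z_iA_i)$ is linear in each matrix $A_i$. When $A_i=u_iu_i^\top$, it equals $\det(u_1,\dots,u_k)^2$. So for independent random vectors $u_i$, the expectation $\mathbb E\det(u_1,\dots,u_k)^2$ is this coefficient evaluated at $A_i=\mathbb Eu_iu_i^\top$.

Suppose $j$ of the $A_i$ equal $I$ and the rest equal $M$. Since $\det(aM+bI)=\sum_ja^{k-j}b^je_{k-j}(M)$, the coefficient is $j!\,(k-j)!\,e_{k-j}(M)$.

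By Cauchy–Binet, $\det(nM_t)$ is the sum of such squared determinants over all $k$-subsets of the batch. Exactly $\binom mj\binom s{k-j}$ of these subsets contain $j$ real samples. Hence
$$
\mathbb E[\det M_t\mid\text{past}]=\frac1{n^k}\sum_{j=0}^k(m)_j\,(s)_{k-j}\,e_{k-j}(M_{t-1}).\tag{12}
$$
All principal minors of $M_0$ equal $1$. By induction on $t$, $\mathbb Ee_{k-j}(M_{t-1})=\binom kjD_{k-j}(t-1)$, so the expectation of (12) is (2). □

### A.2 Proof of Theorem 2

The first $k$ coordinates of the Gaussian recursion follow the $k$-dimensional recursion. We may therefore run it in as large a dimension as we need. Write $\det_k$ for the leading $k\times k$ minor, with $\det_0=1$, and let $\Delta_k(t)=\det_kM_t$. By induction, the law of $M_t$ is invariant under orthogonal conjugation.

For a random variable $X\ge0$, put $[X]=(\mathbb EX^{-1/4})^{-4}$. This mean has the following properties.

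- It is monotone and homogeneous, and it is multiplicative on independent variables.
- It can be computed by first conditioning and then taking $[\,\cdot\,]$ of the result.
- $[X+X']\ge[X]+[X']$, by the reverse Minkowski inequality.
- $1/\mathbb E X^{-1}\le[X]\le e^{\mathbb E\log X}\le\mathbb EX$, by Jensen's inequality.

Let $c_j=[\chi^2_j]$. The last property gives $j-2\le c_j\le j$. From $\mathbb E(\chi_j^2)^{-1/4}=2^{-1/4}\Gamma(\frac j2-\frac14)/\Gamma(\frac j2)$ and the reflection formula, $c_1c_2=\pi^{-2}$.

**Step 1: One generation.** Write $nM_t=A+\sum_{i\le m}g_ig_i^\top$, where $A$ is the synthetic scatter matrix and the $g_i$ are the real samples.

For $i\le s$, Bartlett's decomposition shows that $\det_iA$ has the law of $\Delta_i(t-1)\,\chi^2_s\cdots\chi^2_{s-i+1}$, with independent factors. With $s'=\max(s-2,0)$, it follows for all $i\ge0$ that
$$
[\det\nolimits_iA]\ge(s')_i\,[\Delta_i(t-1)].\tag{13}
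$$

Let $X$ be a random positive semidefinite matrix with orthogonally invariant law, and let $g$ be an independent standard Gaussian vector. On the first $k$ coordinates,
$$\det(X+gg^\top)=\det X+g^\top\operatorname{adj}(X)\,g.$$
By invariance, the last term has the law of $\chi_k^2\det_{k-1}X$, with independent factors. So the quantities $\ell_k(X)=[\det_kX]/(c_1\cdots c_k)$ satisfy
$$\ell_k(X+gg^\top)\ge\ell_k(X)+\ell_{k-1}(X).$$
Apply this $m$ times and then use (13):
$$
\ell_k(nM_t)\ge\sum_{j=0}^k\binom mj\frac{(s')_{k-j}}{n^{k-j}}\,\ell_{k-j}(nM_{t-1}).\tag{14}
$$

**Step 2: Two extra lineages.** Put $a_k(t)=n^kD_k(t)/k!$. Then (2) becomes
$$
a_k(t)=\sum_{j=0}^k\binom mj\frac{(s)_{k-j}}{n^{k-j}}\,a_{k-j}(t-1).\tag{15}
$$
We claim that $a_{k+2}(t)\le\frac{n^2}2\ell_k(nM_t)$ for all $k,t\ge0$. At $t=0$ this holds because $\ell_k(nI)\ge n^k/k!$.

For the induction step, expand $a_{k+2}(t)$ by (15). Since $(s)_{i+2}\le n^2(s')_i$, each term with $j<k$ is at most $n^2/2$ times the corresponding term of (14). For the three remaining terms, use $a_0=1$, $a_1=n$ and $a_2\le n^2/2$. Their sum is at most
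$$
\binom mk\frac{s^2}2+\binom m{k+1}s+\binom m{k+2}\le\binom mk\Big(\frac{s^2}2+ms+\frac{m^2}2\Big)=\frac{n^2}2\binom mk .
$$
This is $n^2/2$ times the term $j=k$ of (14), which proves the claim.

Thus $[\Delta_k(t)]\ge2c_1\cdots c_kD_{k+2}(t)/(k+2)!$. We have $c_1\cdots c_k\ge(k-2)!/\pi^2$ for $k\ge2$, and $c_1\ge1/20$. Together with Theorem 1, this gives, for all $k\ge0$,
$$
\frac{D_{k+2}(t)}{5(k+2)^4}\le[\Delta_k(t)]\le e^{\mathbb E\log\Delta_k(t)}\le\mathbb E\Delta_k(t)=D_k(t).\tag{16}
$$
Taking $k=d$ and using (1) proves (3).

**Step 3: The inverse trace.** Drop $t$ from the notation. By (1) and exchangeability of the coordinates,
$$\rho:=1+2J/d=\mathbb E(\Delta_{d-1}/\Delta_d).$$
We show that
$$
\left(\frac{[\Delta_{d-L}]}{\mathbb E\Delta_d}\right)^{1/L}\le\rho\le\left(\frac{\mathbb E\Delta_{d-1}}{[\Delta_{d+L-1}]}\right)^{1/L}.\tag{17}
$$
Inserting (16) into (17) gives (4). Note that (16) makes $\log\Delta_k$ integrable for $k\le n-2$.

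*Lower bound.* The ratio $\Delta_k/\Delta_{k-1}$ is the model's conditional variance of coordinate $k$ given the earlier ones. Conditioning on more coordinates reduces a Gaussian variance. By exchangeability, $\mathbb E\log(\Delta_{k-1}/\Delta_k)$ is therefore nondecreasing in $k$. Hence
$$
\log\rho\ge\mathbb E\log\frac{\Delta_{d-1}}{\Delta_d}\ge\frac1L\mathbb E\log\frac{\Delta_{d-L}}{\Delta_d}\ge\frac1L\log\frac{[\Delta_{d-L}]}{\mathbb E\Delta_d}.
$$

*Upper bound.* Let $S$ be the model's conditional covariance of coordinates $d,\dots,d+L-1$ given the first $d-1$. Its law is orthogonally invariant. Also $\det S=\Delta_{d+L-1}/\Delta_{d-1}$ and $\rho=\mathbb E(1/S_{11})$.

Let $u$ be uniform on the unit sphere of $\mathbb R^L$. Computing a Gaussian integral in polar coordinates gives $\mathbb E_u(u^\top Su)^{-L/2}=(\det S)^{-1/2}$. By invariance and Jensen's inequality,
$$
\rho=\mathbb E(u^\top Su)^{-1}\le\mathbb E(\det S)^{-1/L}=\mathbb E\big(\Delta_{d-1}^{1/L}\,\Delta_{d+L-1}^{-1/L}\big).
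$$
Now apply Hölder's inequality with exponents $L$ and $L/4$, which is allowed because $5/L\le1$. This gives the upper bound in (17). □

### A.3 Proof of Theorem 3

Let $r=\operatorname{tr}M_{t-1}^{-1}/d$. By Maclaurin's inequality,
$$\frac{e_{d-j}(M_{t-1})}{\det M_{t-1}}=e_j(M_{t-1}^{-1})\le\binom djr^j.$$
So (12) and (11) give
$$
\frac{\mathbb E[\det M_t\mid\text{past}]}{\det M_{t-1}}\le e^{-\lambda}\,\mathbb E_{H_d}\,r^{H_d}\le e^{-\lambda}\Big(1+\frac{\operatorname{tr}M_{t-1}^{-1}-d}n\Big)^{m_t}.
$$
Take logarithms and expectations, and apply Jensen's inequality on each side. With (1), this is (5).

Suppose that $J_t\le B<\infty$ for all large $t$. Then $0\le\mathrm{Rev}_t\le B$ for those $t$. Averaging (5) over them gives $\lambda\le\bar m\log(1+2B/n)$. Since $\lambda>0$, this proves (6). □

### A.4 The Steady-State Polynomial

Fix a constant schedule with $m\ge1$. By Definition 3, $D_k(t)$ decreases in $t$ to a limit $D_k$. This limit is positive for $k\le n$, because all lineages can stop in finitely many steps without a collision. Equations (10) and (15) pass to the limit. So do (3) and (4), for any limit points of the divergences. Define
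$$
a_k=\frac{n^kD_k}{k!},\qquad b_k=\frac{(s)_k}{n^k}a_k,\qquad p(z)=\sum_{k\le n}a_kz^k,\qquad q(z)=\sum_{k\le s}b_kz^k .
$$
Then (15) says that $p(z)=(1+z)^mq(z)$. For $1\le k\le n$, let
$$R_k=\frac{D_{k-1}}{D_k},\qquad y_k=\frac{a_{k-1}}{a_k}=\frac kn R_k.$$

**Lemma 1.** *All roots of $p$ and $q$ are real and negative, and $1=R_1\le R_2\le\dots\le R_n$. For $1\le k\le s$, with $\Lambda_k=\log(n^k/(s)_k)$,*
$$
\frac{s-k+1}n\big(e^{\Lambda_k/m}-1\big)\le y_k\le e^{\Lambda_k/m}-1.\tag{18}
$$

*Proof.* Define $p_t$ and $q_t$ in the same way from $D_k(t)$. Then $p_1=(1+z)^n$ and $p_{t+1}=(1+z)^mq_t$. Moreover,
$$\xi^sq_t(n/\xi)=p_t(\partial_\xi)\,\xi^s.$$
For real $c$, the operator $1+c\,\partial_\xi$ preserves real-rootedness (the Hermite–Poulain theorem). By induction all $p_t$ and $q_t$ are real-rooted, and so are their limits. The roots are negative because the coefficients are positive. Newton's inequalities show that $k!\,a_k$ is log-concave, so $R_k$ is nondecreasing.

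Now pass from $q$ to $p$ by multiplying by $1+z$ one factor at a time. Let $r_k$ be the current ratio of coefficient $k-1$ to coefficient $k$, with $r_0=0$. One multiplication scales coefficient $k$ by $1+r_k$. It replaces $r_k$ by $r_k(1+r_{k-1})/(1+r_k)$, which is at most $r_k$ by log-concavity.

All values of $r_k$ along the way therefore lie between the final value $y_k$ and the initial value $b_{k-1}/b_k=y_kn/(s-k+1)$. The product of the $m$ scale factors is $a_k/b_k=e^{\Lambda_k}$. This gives (18). □

### A.5 Proof of Theorem 4

Write $\gamma=d/n$, $x_k=x(k/n)$, $x=x_d$ and $\rho=1+2J_\infty/d$. Then $1+2J_\infty/n=1-\gamma+\gamma\rho$. Let $G(u)$ be the integrand in (7). By passing to subsequences, we may assume that $d/m$ is bounded away from zero or tends to zero.

**Case 1: $d/m$ is bounded away from zero.** The hypothesis then forces $\alpha\to0$. Passing to further subsequences, each of $\gamma$ and $x$ either tends to zero or is bounded away from zero.

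Fix $\varepsilon\in(0,1)$ and let $k$ range over $[\varepsilon d,\ d+\sqrt d+2]$. Eventually $k\le s$ throughout this range. Since $u^2\le2h(u)\le2u^2$, we have $x_k\asymp x$, $k/n=O(x_k)$ and $(n/k)x_k=O(d)$. We claim that, uniformly in $k$,
$$
\log(1+y_k-k/n)\sim x_k.\tag{19}
$$
Recall that $\Lambda_k=-\sum_{i<k}\log(1-\alpha-i/n)$.

- Suppose $\gamma$ is bounded away from zero. Then $\Lambda_k/m\sim h(k/n)/\alpha\sim x_k\to\infty$, and the prefactor in (18) is bounded below. This gives (19).
- Suppose $\gamma\to0$. Then the prefactor tends to $1$ and $\Lambda_k/m\sim k/n+x_k$. If $x\to0$, then $y_k\sim k/n+x_k$, and (19) follows from $k/n=O(x_k)$. Otherwise $k/n=o(x_k)$, and $\log(1+y_k-k/n)=\Lambda_k/m+o(1)\sim x_k$.

We can rewrite (19) as
$$
R_k=1+\frac nk\big(e^{(1+o(1))x_k}-1\big).\tag{20}
$$
In particular, $\log R_k=O(\log d+x)$.

*The sum of the divergences.* Take $L=\lceil\sqrt d\rceil$ in (4). Monotonicity of $R_k$ gives
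$$
\kappa^{-1/L}R_{d-L}^{\,1-2/L}\le\rho\le\kappa^{1/L}R_{d+L+1}^{\,1+2/L}.\tag{21}
$$
So $\gamma\rho$ lies between two numbers of the form $y_ke^{o(1+x)}$ with $k\sim d$. For such $k$ we have $x_k\sim x$.

If $x\to0$, then (19) and $\gamma=O(x)$ give $\gamma\rho=\gamma+x+o(x)$. If $x$ is bounded away from zero, they give $1-\gamma+\gamma\rho=e^{x+o(x)}$. Either way, the first formula in (7) holds.

*The reverse divergence.* We have $-\log D_d=\sum_{k\le d}\log R_k$. Consider the function $\log(1+A(e^\xi-1))$. It is increasing and concave in $A\ge0$, and for $A\ge1$ it is increasing and concave in $\xi\ge0$. It vanishes when either argument is zero. So for $A\ge1$, changing its arguments by factors $1+o(1)$ changes its value by a factor $1+o(1)$.

By (20), it follows that $\log R_k\sim G(u)$ uniformly for $k$ in our range and $|nu-k|\le3$. Both $\log R_k$ and $G$ are nonnegative and nondecreasing. Hence the part $k<\varepsilon d$ contributes at most a fraction $\varepsilon+o(1)$ of the sum, and likewise for the integral. Letting $\varepsilon\to0$,
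$$
-\log D_d\sim-\log D_{d+2}\sim n\int_0^\gamma G(u)\,du .
$$
The right side is at least $\frac d2\log(1+\frac d{4m})$, which dominates $\log d$. So (3) gives the second formula in (7).

**Case 2: $d/m\to0$.** Put $c=1/(n\alpha(2-\alpha))$, so that $c\le1/m$. We show that, for large $t$ and uniformly for $d/2\le k\le2d$,
$$
-\log\mathbb E\Delta_k(t)\sim-\log[\Delta_k(t)]\sim ck^2/2.\tag{22}
$$
Since $[\Delta_k]\le\mathbb E\Delta_k$, it suffices to bound $\mathbb E\Delta_k$ above and $[\Delta_k]$ below.

*Upper bound.* Fix $\varepsilon\in(0,1)$. Let $\theta=(1-\varepsilon)c/2$ and $U_k=\exp(-\theta(k^2-4/\varepsilon^2))$. We prove by induction that $D_k\le U_k$ for $k\le\varepsilon m/4$. This is trivial for $k\le2/\varepsilon$.

For larger $k$, convexity of the square gives
$$k^2-(k-H_k)^2\le\alpha(2-\alpha)k^2+2(1-\alpha)k\,(H_k-\alpha k).$$
Let $\tau=2\theta(1-\alpha)k$, so that $\tau\le k/m\le1$. By (11), $\log\mathbb Ee^{\tau(H_k-\alpha k)}\le\alpha k(e^\tau-1-\tau)\le\alpha k\tau^2$. Therefore
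$$
\log\frac{\mathbb EU_{k-H_k}}{U_k}\le\frac{k^2}{2n}\Big(1-\varepsilon+\frac{2k}m\Big)\le\frac{k(k-1)}{2n}\le\log\frac{n^k}{(n)_k}.
$$
So $U_k\ge\frac{(n)_k}{n^k}\mathbb EU_{k-H_k}$, while $D_k$ satisfies the same relation with equality by (10). The term $H_k=0$ has coefficient less than $1$. The induction hypothesis then gives $D_k\le U_k$.

*Lower bound.* Work in dimension $k$, with $A$ as in Appendix A.2 and $W=\sum_{i\le m}g_ig_i^\top$. Condition on $A$ and use its eigenbasis. The law of $W$ is unchanged, and
$$\det(A+W)=\sum_{T\subseteq\{1,\dots,k\}}\det W_{T,T}\prod_{i\notin T}A_{ii}.$$
By Bartlett's decomposition, $[\det W_{T,T}]\ge(m-2)_{|T|}$. So the conditional value of $[\det(A+W)]$ is at least $\sum_j(m-2)_j\,e_{k-j}(A)$. Now write $e_{k-j}(A)$ as a sum of principal minors in the original basis. Superadditivity and (13) give
$$
[\Delta_k(t)]\ge\frac1{n^k}\sum_j\binom kj(m-2)_j\,(s')_{k-j}\,[\Delta_{k-j}(t-1)].
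$$

Let $n'=s'+m-2\ge n-4$ and $\beta=s'/n'$. Define a Markov chain by $K_0=k$, with $K_{i+1}$ the number of marked items among $K_i$ items drawn without replacement from $n'$ items, of which $s'$ are marked. Iterating the last inequality gives
$$[\Delta_k(t)]\ge\mathbb E\prod_{i<t}\frac{(n')_{K_i}}{n^{K_i}}.$$
For $K\le k$ we have $-\log\big((n')_K/n^K\big)\le\big(\binom K2+4K\big)/(n-k-4)$. Also $\mathbb EK_i=k\beta^i$ and $\mathbb E\binom{K_i}2\le\binom k2\beta^{2i}$. By Jensen's inequality,
$$
-\log[\Delta_k(t)]\le\frac1{n-k-4}\left(\frac{\binom k2}{1-\beta^2}+\frac{4k}{1-\beta}\right).
$$
Since $m\to\infty$, we have $1-\beta\sim\alpha$, so the right side is asymptotic to $ck^2/2$. This proves (22).

*Conclusion of Case 2.* By (22) and the middle inequalities of (16), $\mathrm{Rev}_\infty\sim cd^2/4$. This agrees with (7), because $G(u)\sim cnu$ uniformly for $0<u\le\gamma$.

Next use (17) with $L=\lceil\varepsilon d\rceil$, for a fixed $\varepsilon<1/3$. By (22), $\log\rho$ lies between $cd(1-\varepsilon/2-o(1))$ and $cd(1+\varepsilon/2+o(1))$. Since $\varepsilon$ is arbitrary and $cd\to0$, we get $\rho-1\sim cd$. Thus $2J_\infty/n\sim cd^2/n\sim x$, and $x\to0$, which gives the first formula in (7). □

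### A.6 Proof of Theorem 5

**Step 1: Uniqueness.** Let $v_1,v_2$ be solutions, and set $\delta=\sup_{y>0}|v_1(y)-v_2(y)|/y\le1$. Suppose $w_1(y)\ge w_2(y)$, and let $y'=y(1-\alpha-w_2(y))$. Monotonicity of $v_1$ gives
$$
v_1(y)-v_2(y)=w_1(y)-w_2(y)\le v_1(y')-v_2(y')\le(1-\alpha)\,\delta y .
$$
By symmetry $\delta\le(1-\alpha)\delta$, so $\delta=0$.

**Step 2: Existence and convergence.** By Lemma 1, $p(z)=\prod_{i\le n}(1+\omega_iz)$ with $\omega_i>0$ and $\sum\omega_i=a_1=n$. Define
$$
v_n(y)=\frac{yp'(y)}{np(y)}=\frac1n\sum_i\frac{\omega_iy}{1+\omega_iy},\qquad
w_n(y)=\frac{yq'(y)}{nq(y)}=v_n(y)-\frac mn\,\frac y{1+y}.
$$
The function $v_n$ is increasing, concave and 1-Lipschitz. By Jensen's inequality it is at most $y/(1+y)$. Also $0\le w_n\le s/n$. By Arzelà–Ascoli, every subsequence has a further subsequence on which $v_n$ converges locally uniformly to some $v$.

We use the theorem of Darroch (1964): every mode of a sum of independent Bernoulli variables is within $1$ of its mean. By real-rootedness, the weights $a_ky^k$ and $b_ky^k$ are proportional to the laws of two such sums. Their means are $nv_n(y)$ and $nw_n(y)$. At $y=y_k$ the first sum has modes $k-1$ and $k$, so
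$$
\frac{k-1}n\le v_n(y_k)\le\frac kn .\tag{23}
$$

Fix $y>0$ and let $k$ maximise $b_ky^k$. Then $|k-nw_n(y)|\le1$. Comparing with neighbouring terms gives $y_k\le y(s-k+1)/n$ if $k\ge1$, and $y_{k+1}\ge y(s-k)/n$ if $k<s$. By (23),
$$
v_n\Big(y\,\frac{s-k+1}n\Big)\ge\frac{k-1}n,\qquad v_n\Big(y\,\frac{s-k}n\Big)\le\frac{k+1}n .
$$
The first inequality is trivial when $k=0$, and the second when $k=s$. In the limit they give (8). By Step 1, the whole sequence $v_n$ converges to $v$.

Let $v_\infty=\sup v\le1$. If $v_\infty<1$, then letting $y\to\infty$ in (8) gives $v_\infty-\alpha=v_\infty$, which is impossible. So $v$ is concave and nondecreasing, with supremum $1$ not attained. It is therefore a bijection onto $[0,1)$.

By (23), $y_k\to Y(u)$ and $R_k\to Y(u)/u$ whenever $k/n\to u\in(0,1)$.

**Step 3: The divergences.** Inequality (21) uses only (4) and Lemma 1, so it holds here. It gives $\rho\to Y(\gamma)/\gamma$, which is the formula for $J_\infty$.

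For $k\le d+2$ we have $1\le R_k\le R_{d+2}=O(1)$. Bounded convergence in $-\log D_d=\sum_{k\le d}\log R_k$, together with (3), gives the formula for $\mathrm{Rev}_\infty$.

**Step 4: The spectrum.** Take $t$ so large that $D_k(t)\le2D_k$ for all $k\le n$. Fix $z>0$ and expand $X=\det(I+zM_t)$ in principal minors.

Use (16), superadditivity, and $D_{k+2}\ge D_k/R_{d+2}^2$ for $k\le d$. They show that both $[X]$ and $\mathbb EX$ are within a factor $d^{O(1)}$ of $\max_k\binom dkD_kz^k$. Apply Markov's inequality to $X$ and to $X^{-1/4}$, and then Stirling's formula. In probability,
$$
\frac1d\log X\to\max_{0\le u\le1}\Big\{-u\log u-(1-u)\log(1-u)+u\log z-\int_0^u\log\frac{Y(\gamma u')}{\gamma u'}\,du'\Big\}.
$$
The expression in braces is strictly concave in $u$. Its maximiser $u(z)\in(0,1)$ solves $z=Y(\gamma u)/(\gamma(1-u))$.

Both sides are convex in $\log z$, and the right side has derivative $u(z)$ in that variable. So the derivatives converge too. If $\nu_n$ is the empirical spectral distribution, this says that
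$$\int\frac{z\xi}{1+z\xi}\,d\nu_n(\xi)\to u(z)\quad\text{in probability, for every }z>0.$$
Since $u(z)\to0$ as $z\to0$, no mass escapes to infinity. These integrals determine the Stieltjes transform on the negative axis, and hence the measure. So $\nu_n$ converges weakly in probability to the law (9). □
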